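# The Bernstein-von Mises theorem and conservative credible sets in misspecified mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a Bernstein-von Mises theorem in total variation for the entire posterior of a nonparametric mixing distribution under misspecification. The kernel is assumed smooth, and the Kullback-Leibler projection finitely supported and identifiable. The posterior then consists asymptotically of finitely many atoms and an independent remainder of mass $o(n^{-1/2})$. Unless an atom lies on the boundary in a degenerate way, the fluctuations of order $n^{-1/2}$ are Gaussian and their covariance dominates the sandwich covariance. Uncorrected credible balls for smooth linear functionals of the projection therefore have at least nominal limiting coverage. In contrast, the covariance inequality fails for some true distribution in every regular parametric family that is not affine. For mixtures of a one-parameter exponential family over a compact interval, the limit theorem holds at every misspecified distribution with infinite support and a sufficient exponential moment, under Dirichlet, Pitman-Yor and mixture-of-finite-mixtures priors. For absolutely continuous exponential families over a compact rectangle of any dimension, normality and coverage hold on an open dense set of true distributions, also under normalized generalized gamma priors.

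**AMS subject classifications:** Primary 62G20, 62F15; secondary 62G15.

**Keywords and phrases:** Misspecification, mixture model, Dirichlet process, credible set, limit distribution, rate of convergence.

**Contents**

1. Introduction
2. Posterior limit distribution
3. Rate of convergence
4. Priors and kernels
5. Appendix: Technical lemmas

## 1. Introduction

Suppose that a smooth parametric family $\{f_u:u\in U\}$ is fitted to a sample from a distribution $P_0$ outside the family. Kleijn and Van der Vaart (2012) [15] showed that the posterior is approximately normal with covariance $(nV)^{-1}$, where $V$ is the Hessian of the Kullback-Leibler divergence at its minimizer $u^*$. The centre of the posterior has asymptotic covariance $V^{-1}\Sigma V^{-1}/n$, where $\Sigma$ is the covariance of the score. These matrices need not be ordered, and the coverage of a credible set can be arbitrarily small. One remedy is to replace the posterior by a distribution with the sandwich covariance (Müller (2013) [20]).

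We ask instead in which models the posterior needs no correction. Among regular parametric families only the affine ones qualify (theorem 2.3). Our main finding is that the standard nonparametric mixture models qualify as well, under the conditions described below.

The mechanism can be seen in the measures $dQ_u=(f_u/f_{u^*})\,dP_0$, which serve in [15] to construct tests. By the expansion (3.9) of that paper, $V-\Sigma$ is the Hessian at $u^*$ of the mass defect $u\mapsto1-\|Q_u\|$. Now enlarge the family to all mixtures $p_G=\int f_u\,dG(u)$, and let $G^*$ minimize the divergence from $P_0$. The mass defect becomes
$$\psi(u)=1-P_0\,(f_u/p_{G^*}).$$
By convexity $\psi$ is nonnegative, and it vanishes on the support of $G^*$. If $\psi$ is analytic and not identically zero on a compact interval, then $G^*$ has finitely many atoms. Moreover the Hessian of $\psi$ at an interior atom is nonnegative, which is the sign needed for coverage.

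This argument concerns the finitely many parameters of $G^*$. The posterior is infinite-dimensional: it may split atoms, create new ones, or be biased by many small ones. The main work is to show that these effects are negligible. For a Dirichlet process prior and $k$ interior atoms, we prove that the posterior is asymptotically equivalent in total variation to the law of
$$\sum_{j=1}^k w_j\delta_{u_j}+\frac1n\,\frac{\Gamma(du)}{\psi(u)}.\tag{1.1}$$
Here the weights and locations are jointly normal with covariance $(nV)^{-1}$, apart from one weight that is fixed by normalization. The measure $\Gamma$ is an independent gamma process with the base measure of the prior, and $V\ge\Sigma$. It follows that credible intervals for smooth linear functionals, and credible bands for the density, are asymptotically conservative (theorem 2.2). We do not assume that the zeros of $\psi$ are nondegenerate, or that all of them carry mass.

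The conditions are verified in three situations, for Dirichlet, Pitman-Yor and mixture-of-finite-mixtures priors.

* *One-parameter exponential families over a compact interval.* They hold for every $P_0$ outside the mixture model with infinite support and a sufficient exponential moment. If an endpoint is an atom at which $\psi'$ vanishes, the normal limit is truncated and we make no claim about coverage.
* *Normal location mixtures over the real line.* They hold for every $P_0$ with infinite support and $P_0e^{\beta X^2}<\infty$ for some $\beta>1$.
* *Absolutely continuous exponential families over a compact rectangle in $\mathbb R^d$.* They hold on an open dense set of distributions with an exponential moment. Here normalized generalized gamma priors are also allowed.

All results are pointwise in $P_0$. As in [15], the object covered is the Kullback-Leibler projection. Well-specified mixtures and projections with infinite support are not treated.

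The study of misspecified posteriors begins with Berk (1966) [3]. For Dirichlet mixtures of normals over a compact interval, Kleijn and Van der Vaart (2006) [14] obtained the rate $n^{-1/2}$ for the density, up to a logarithmic factor. For the mixing distribution, Guha, Ho and Nguyen (2021) [13] obtained a logarithmic Wasserstein rate for the normal kernel, and the rate $(\log n/n)^{1/4}$ when a known bound on the number of atoms of $G^*$ is built into the prior. Under our conditions the rates are $n^{-1/2}$ in $W_1$ and $n^{-1/4}$ in $W_2$, without such knowledge. We know of no earlier limit distribution or coverage theorem in this setting. Fast rates for *well-specified* finite mixtures are studied by Ascolani (2026) [2] and, for maximum likelihood, by Zhang and Volgushev (2026) [24]. In well-specified infinite-dimensional models the Bernstein-von Mises theorem can fail (Freedman (1999) [11]), and positive results usually employ weak topologies (Castillo and Nickl (2013) [7]).

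Several ingredients come from elsewhere. The function $-\psi$ is the gradient function of Lindsay (1983) [18], whose use in bounding the support is classical. Chesher (1984) [8] connected $\Sigma-V$ with neglected heterogeneity. Convexity is known to help with consistency and rates under misspecification [21, 14, 12]. Boundary limits in finite-dimensional models were obtained by Bochkina and Green (2014) [4] and Brunel (2026) [5]. Condition (M3) below is modelled on the dual certificates of sparse deconvolution [10].

Section 2 derives the limit and the coverage from a localization theorem. That theorem is proved in section 3, where a global bound on the likelihood takes the place of tests. Section 4 verifies the conditions.

## 2. Posterior limit distribution

### 2.1. Model, prior and local coordinates

Let $U\subset\mathbb R^d$ be a product of closed nondegenerate intervals, bounded or not. Let $f_u$, $u\in U$, be jointly measurable densities relative to a $\sigma$-finite measure $\mu$. We write $G\xi=\int\xi\,dG$, and $|D|$ for the total mass of a measure $D$. The observations $X_1,\dots,X_n$ are i.i.d. $P_0$, with empirical measure $\mathbb P_n$ and empirical process $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. Positive constants $c,C$ may change from line to line.

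Let $G^*$ be a Kullback-Leibler projection: $p^*=p_{G^*}$ is $P_0$-almost surely positive and $P_0\log(p_G/p^*)\le0$ for all probability measures $G$ on $U$. Define
$$r_u=\frac{f_u}{p^*},\qquad r_G=\frac{p_G}{p^*},\qquad\psi(u)=1-P_0r_u,\qquad L_n(G)=n\mathbb P_n\log r_G.$$
Differentiation along the segment from $G^*$ to $\delta_u$ gives $\psi\ge0$ (see [18] or [14, lemma 2.3]). Conversely, $\psi\ge0$ implies that $G^*$ is a projection, since $\log z\le z-1$. Clearly $\psi\le1$ and $G^*\psi=0$.

**(M1)** The map $u\mapsto f_u(x)$ is $d+2$ times continuously differentiable, and $\sum_{|\alpha|\le d+2}P_0\int_U|\partial^\alpha r_u|^2\,du<\infty$.

Then $\psi$ has two bounded continuous derivatives (lemma 5.2) and vanishes on the support of $G^*$. Suppose that $G^*=\sum_{j=1}^kw_j^*\delta_{u_j^*}$, with positive weights and distinct atoms. Call a pair $(j,l)$ *pinned* if $\partial_l\psi(u_j^*)\ne0$, and *free* otherwise. For a pinned pair, $u^*_{jl}$ is an endpoint of the $l$-th interval and the inward derivative of $\psi$ is positive.

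For a function $\xi$ on $U$, let $J\xi$ be the vector of the values $\xi(u_j^*)$, $j\le k$, and the derivatives $\partial_l\xi(u_j^*)$, $(j,l)$ free. Put $\rho(u)=1\wedge\min_j|u-u_j^*|$. For bounded measurable $g$, put $\chi_g(u)=P_0(gr_u)$.

**(M2)** $G^*$ has finite support, and the components of $Jr$ are linearly independent in $L_2(P_0)$.

**(M3)** There are a bounded $g_0$ and a constant $C$ such that $\chi_{g_0}$ vanishes at the atoms of $G^*$ and $\chi_{g_0}+C\psi\ge\rho^2$ on $U$.

**(M4)** For no free pair $(j,l)$ is $u_{jl}^*$ an endpoint.

If $\psi\ge c\rho^2$, then (M3) holds with $g_0=0$. Condition (M4) is needed only to exclude truncation of the normal limit.

The prior $\Pi$ is the law of $G=\sum_iW_i\delta_{U_i}$. The $U_i$ are independent of the weights and i.i.d. from a distribution $H$ with a positive continuous density on $U$. The posterior is $\Pi_n(dG)\propto e^{L_n(G)}\Pi(dG)$. We use three properties of the prior, which are verified for the standard choices in theorem 4.1.

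**(P1)** There are a finite nonzero measure $\Lambda$ on the measures $D$ with $|D|<1$, and a positive continuous function $a$ on $\{w\in(0,1]^k:\sum_jw_j\le1\}$, such that for measurable $F\ge0$,
$$E\sum_{i_1,\dots,i_k\text{ distinct}}F\Big((W_{i_j},U_{i_j})_{j\le k},\,G-\sum_jW_{i_j}\delta_{U_{i_j}}\Big)=\int F\big((w_j,u_j)_{j\le k},D\big)\,a(w)\,dw_1\cdots dw_{k-1}\,H^k(du)\,\Lambda(dD).$$
Here $w_k=1-|D|-\sum_{j<k}w_j$, and the integral is over positive weights.

For real $t>0$, define
$$Z(t)=\int e^{-tD\psi}\Lambda(dD),\qquad\Lambda_t(dD)=\frac{e^{-tD\psi}\Lambda(dD)}{Z(t)},\qquad\Pi^t(dG)=\frac{e^{-tG\psi}\Pi(dG)}{Z(t)}.$$
Let $N_t=\{u:\rho(u)\le t^{-1/10}\}$, and let $G^\epsilon$ be the part of $G$ formed by its atoms of weight less than $\epsilon$.

**(P2)** Under $\Lambda_t$, $\sqrt t\,|D|\to0$ in probability as $t\to\infty$.

**(P3)** The total mass of $\Pi^t$ grows at most polynomially in $t$. For all $\delta,b>0$ there is an $\epsilon>0$ such that $\Pi^t(G^\epsilon(N_t)\ge\delta)=O(t^{-b})$.

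We describe the measure $\sum_jw_j\delta_{u_j}+D$ by $D$ and the local coordinates
$$h_j=\sqrt n(w_j-w_j^*)\ \ (j<k),\qquad h_{jl}=\sqrt n(u_{jl}-u_{jl}^*)\ \ (\text{free}),\qquad y_{jl}=n|u_{jl}-u^*_{jl}|\ \ (\text{pinned}),$$
and denote it by $G_{h,y,D}$. Let $q$ and $q'$ be the dimensions of $h$ and $y$. Let $\mathcal C\subset\mathbb R^q$ be the cone in which each free coordinate at an endpoint is restricted to the inward direction. Under (M4), $\mathcal C=\mathbb R^q$. If the coordinates do not define a probability measure on $U$, set $G_{h,y,D}=G^*$.

For a function $\xi$ on $U$, define the linear map
$$h\mapsto h^T\dot\xi=\sum_{j<k}h_j\big(\xi(u_j^*)-\xi(u_k^*)\big)+\sum_{(j,l)\text{ free}}w_j^*h_{jl}\,\partial_l\xi(u_j^*).$$
Then $\dot r$ is the score for the weights and free locations, and $P_0\dot r=-\dot\psi=0$. Define symmetric matrices $\Sigma,A,V$ by
$$\Sigma=P_0\dot r\dot r^T,\qquad h^TAh=\sum_jw_j^*\sum_{l,m}h_{jl}h_{jm}\,\partial_l\partial_m\psi(u_j^*),\qquad V=\Sigma+A,\tag{2.1}$$
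where the inner sum is over free pairs. By (M2), $\Sigma$ is positive definite. Since each $u_j^*$ minimizes $\psi$,
$$h^TAh\ge0\qquad(h\in\mathcal C).\tag{2.2}$$
Finally, put $\gamma_{jl}=w_j^*|\partial_l\psi(u_j^*)|$ for pinned pairs.

### 2.2. Asymptotic normality in mixture models

**Theorem 2.1.** *Assume (M1)-(M3) and (P1)-(P3). Let $\tilde\Pi_n$ be the law of $G_{h,y,D}$ when, given the data, the following variables are independent:*

* *$h$ has density on $\mathcal C$ proportional to $\exp(h^T\mathbb G_n\dot r-\frac12h^TVh)$;*
* *each $y_{jl}$ is exponential with rate $\gamma_{jl}$;*
* *$D$ has law $\Lambda_n$.*

*Then*
$$\sup_B\big|\Pi_n(B)-\tilde\Pi_n(B)\big|\xrightarrow{P_0}0,$$
*where $B$ ranges over all Borel sets of probability measures on $U$. If also (M4) holds, then $V\ge\Sigma$ and $h\sim N(\Delta_n,V^{-1})$, with $\Delta_n=V^{-1}\mathbb G_n\dot r$.*

The proof needs a way to measure the distance to $G^*$. Let $B_j=\{u\in U:|u-u_j^*|_\infty\le\delta_0\}$. Choose $\delta_0$ so small that these sets are disjoint, that $\rho(u)=|u-u_j^*|$ on $B_j$, and that the pinned derivatives of $\psi$ retain their signs and at least half their size on $B_j$. Let $T(G)$ be the vector with components
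$$G(B_j)-w_j^*\quad(j\le k),\qquad\int_{B_j}(u_l-u_{jl}^*)\,dG(u)\quad((j,l)\text{ free}),$$
and put
$$e(G)=|T(G)|_1+G(\rho^2+\psi).$$

By (P2) we can fix $\eta_n\downarrow0$ with $\Lambda_n(\sqrt n|D|>\eta_n)\to0$. Define
$$E_{n,R}=\big\{(h,y,D):h\in\mathcal C,\ y\ge0,\ |h|+|y|\le R,\ \sqrt n|D|\le\eta_n\big\}.$$
We remove from this set the null set on which $D$ charges one of the $u_j$. For large $n$ the map $(h,y,D)\mapsto G_{h,y,D}$ is then one-to-one on $E_{n,R}$, because $u_j$ is the heaviest atom in $B_j$. Denote its image by $\mathcal G_{n,R}$, and put $c_n=n^{-q/2-q'}Z(n)$.

*Proof of theorem 2.1.* Let $H'$ be the density of $H$, and consider the measures
$$M_n(dG)=\frac{e^{L_n(G)}\,\Pi(dG)}{c_n\,a(w^*)\prod_jH'(u_j^*)},\qquad\tilde M_n=e^{h^T\mathbb G_n\dot r-\frac12h^TVh-\gamma^Ty}\,dh\,dy\,\Lambda_n(dD),$$
the second restricted to $h\in\mathcal C$, $y\ge0$.

For $G\in\mathcal G_{n,R}$, exactly one ordered $k$-tuple of atoms has coordinates in $E_{n,R}$. By (P1), the prior on $\mathcal G_{n,R}$ is therefore the image of
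$$n^{-q/2-q'}a(w)\prod_jH'(u_j)\,dh\,dy\,\Lambda(dD).$$
Lemma 2.1 below and the continuity of $a$ and $H'$ show that, under this identification, $dM_n/d\tilde M_n=1+o_{P_0}(1)$ uniformly on $E_{n,R}$.

The sequence $\mathbb G_n\dot r$ is tight, and $h^TVh\ge c|h|^2$ on $\mathcal C$ by (2.2). Hence the total mass of $\tilde M_n$ and its reciprocal are bounded in probability. Also $\tilde M_n(E_{n,R}^c)\to0$ in probability as $n\to\infty$ followed by $R\to\infty$. By theorem 3.1 the same is true of $M_n(\mathcal G_{n,R}^c)$. Thus $M_n$ and the image of $\tilde M_n$ differ by $o_{P_0}(1)$ in total variation, and so do their normalizations. The last assertion follows from (2.2). $\square$

**Lemma 2.1.** *Under the conditions of theorem 2.1, for every $R$ and uniformly on $E_{n,R}$,*
$$L_n(G_{h,y,D})=h^T\mathbb G_n\dot r-\tfrac12h^TVh-\gamma^Ty-nD\psi+o_{P_0}(1).$$

*Proof.* For every $G$,
$$L_n(G)=-nG\psi+\sqrt n\,\mathbb G_n(r_G-1)-n\mathbb P_n(r_G-1-\log r_G).\tag{2.3}$$
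Let $G=G_{h,y,D}$. Taylor expansion of $\psi$ at its zeros $u_j^*$ gives
$$nG\psi=\tfrac12h^TAh+\gamma^Ty+nD\psi+o(1).$$
Furthermore $G(\rho^2+\psi)\le O(n^{-1})+2|D|=o(n^{-1/2})$, and $D$ contributes $O(|D|)$ to $T(G)$. By lemma 5.1,
$$\sqrt n\,(G-G^*)\xi=h^T\dot\xi+o(1)\|\xi\|_{C^2},\tag{2.4}$$
uniformly in $\xi$ and on $E_{n,R}$.

Taking $\xi(u)=\mathbb G_nr_u$ and using lemma 5.2, we find that the second term of (2.3) is $h^T\mathbb G_n\dot r+o_{P_0}(1)$. Taking $\xi(u)=r_u(x)$ gives $\sqrt n(r_G-1)=h^T\dot r+o(1)\bar r$, where $\bar r(x)=\|r_\cdot(x)\|_{C^2}$ is square-integrable. Since $\max_i\bar r(X_i)=o_{P_0}(\sqrt n)$, we have $\max_i|r_G(X_i)-1|=o_{P_0}(1)$ uniformly. Expanding the logarithm,
$$n\mathbb P_n(r_G-1-\log r_G)=\tfrac12\mathbb P_n(h^T\dot r)^2+o_{P_0}(1)=\tfrac12h^T\Sigma h+o_{P_0}(1).\qquad\square$$

If $U$ is compact, then $W_1(G,G^*)\le C(R+1)/\sqrt n$ on $\mathcal G_{n,R}$, and $W_2^2\le\operatorname{diam}(U)\,W_1$. This gives the Wasserstein rates stated in the introduction.

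### 2.3. Coverage of credible sets

Let $\phi$ map $U$ into a separable Banach space, and suppose that it is bounded with two bounded continuous derivatives. Let $\bar\phi_n$ be the posterior mean of $G\phi$. For $0<\alpha<1$, let $R_n$ be the posterior $(1-\alpha)$-quantile of $\|G\phi-\bar\phi_n\|$. For the normal location kernel we may take $\phi(u)=f_u$ in $L_1$ or $C_0$, which gives a credible ball or band for the density.

**Theorem 2.2.** *Assume (M1)-(M4) and (P1)-(P3), and let $\dot\phi\ne0$. Let $Y\sim N(0,V^{-1})$ and $Y_0\sim N(0,V^{-1}\Sigma V^{-1})$, and let $R_\alpha$ be the $(1-\alpha)$-quantile of $\|Y^T\dot\phi\|$. Then*
$$\sqrt n(\bar\phi_n-G^*\phi)=\Delta_n^T\dot\phi+o_{P_0}(1),\qquad\sqrt nR_n\xrightarrow{P_0}R_\alpha,$$
*and*
$$\lim_{n\to\infty}P_0^n\big(\|G^*\phi-\bar\phi_n\|\le R_n\big)=P\big(\|Y_0^T\dot\phi\|\le R_\alpha\big)\ \ge\ 1-\alpha.$$
*For real $\phi$, equal-tailed credible intervals have the same limiting coverage. It equals $1-\alpha$ if and only if $AV^{-1}\dot\phi=0$.*

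*Proof.* By lemma 5.1, $\sqrt n\|(G-G^*)\phi\|\le C\sqrt n\,e(G)$. The total mass of $M_n$ is bounded away from zero in probability. Hence, by theorem 3.1, the posterior integral of this bound over $\mathcal G_{n,R}^c$ tends to zero in probability as $n\to\infty$ followed by $R\to\infty$. The same holds for the integral of $|h|$ over $E_{n,R}^c$ under the approximating law. On $\mathcal G_{n,R}$ we apply (2.4) and theorem 2.1.

This yields the expansion of $\bar\phi_n$. It also shows that the posterior law of $\sqrt n(G\phi-\bar\phi_n)$ converges weakly, in probability, to that of $Y^T\dot\phi$.

The map $h\mapsto\|h^T\dot\phi\|$ is a nonzero seminorm. Under a nondegenerate normal law its distribution function is thus continuous and strictly increasing on $[0,\infty)$. Therefore $\sqrt nR_n\to R_\alpha$, and the limit of the coverage follows from $\Delta_n\rightsquigarrow Y_0$.

By (2.1) and (2.2),
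$$V^{-1}-V^{-1}\Sigma V^{-1}=V^{-1}AV^{-1}\ge0.$$
So $Y$ is distributed as the sum of $Y_0$ and an independent vector. By Anderson's lemma [1], translating a centred normal law cannot increase the probability of a symmetric convex set. Hence $P(\|Y_0^T\dot\phi\|\le R_\alpha)\ge P(\|Y^T\dot\phi\|\le R_\alpha)=1-\alpha$.

For real $\phi$ the two posterior quantiles are $\bar\phi_n\pm R_\alpha/\sqrt n+o_{P_0}(n^{-1/2})$. The variances of $Y^T\dot\phi$ and $Y_0^T\dot\phi$ differ by $\dot\phi^TV^{-1}AV^{-1}\dot\phi$, which vanishes exactly when $AV^{-1}\dot\phi=0$. $\square$

Without mixing, the inequality $V\ge\Sigma$ is exceptional. In the next theorem only, $V=-P_0\ddot\ell_{u^*}$ and $\Sigma=P_0\dot\ell_{u^*}\dot\ell_{u^*}^T$ refer to the parametric family itself, with $\ell_u=\log f_u$ and dots denoting derivatives in $u$. Call this family *regular* if:

* $U$ is compact, the parameter is identifiable, and $f_u>0$ is twice continuously differentiable in $u$;
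* $\sup_u(|\dot\ell_u|^2+|\ddot\ell_u|)$ is integrable under every member of the family;
* $\int\dot f_u\,d\mu=0$, $\int\ddot f_u\,d\mu=0$, and the Fisher information is nonsingular.

**Theorem 2.3.** *Let the family be regular.*

(i) *If it lies in a $d$-dimensional affine space of functions, then $V=\Sigma$ for every $P_0\ll\mu$ that integrates the above envelope and has an interior projection $u^*$.*

(ii) *Otherwise there is an interior $u^*$, and there are $P_0$ with $p_0/f_{u^*}$ uniformly as close to one as desired, such that $u^*$ is the unique projection, $V$ is positive definite, and $z^TV^{-1}z<z^TV^{-1}\Sigma V^{-1}z$ for some $z$.*

In case (ii), central credible intervals for $z^Tu$ undercover whenever the theorem of [15] applies.

*Proof.* Choose a positive weight that makes $\|f_\cdot(x)\|_{C^2}$ integrable with respect to $\mu$. Then $u\mapsto f_u$ is twice continuously differentiable in the weighted $L_1$-space, with linearly independent first derivatives. Note that $\Sigma-V=P_0(\ddot f_{u^*}/f_{u^*})$. In case (i) the second derivatives are linear combinations of the first, so this matrix vanishes because $P_0\dot\ell_{u^*}=0$.

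Conversely, suppose that the second derivatives lie in the span of the first at every interior point. Along any segment the first derivatives then solve a linear differential equation with continuous scalar coefficients. Their span is therefore constant, and the family is affine.

In case (ii) there are thus an interior $u^*$ and a vector $v$ for which $s=v^T\ddot f_{u^*}v/f_{u^*}$ is not in the span of the scores. Let $P$ have density $f_{u^*}$. Since $Ps=0$ and $P\dot\ell_{u^*}=0$, the function $s$ is not in the span of the scores and the constants either. Choose a bounded $g$ with $Pg=0$, $Pg\dot\ell_{u^*}=0$ and $Pgs=1$, and put $dP_0=(1+\epsilon g)\,dP$.

The function $u\mapsto P_0(\ell_{u^*}-\ell_u)$ is stationary at $u^*$, and it converges in $C^2(U)$ to $P(\ell_{u^*}-\ell_u)$ as $\epsilon\downarrow0$. For small $\epsilon$ it therefore has a unique, nondegenerate minimum at $u^*$. Finally $v^T(\Sigma-V)v=P_0s=\epsilon>0$, and we take $z=Vv$. $\square$

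## 3. Rate of convergence

It remains to show that the posterior concentrates on the sets $\mathcal G_{n,R}$. This is more than a rate of convergence, since the mass near each $u_j^*$ must be carried almost entirely by a single atom. We bound the likelihood by a nonrandom function and integrate that function against the prior.

### 3.1. Posterior localization

**Theorem 3.1.** *Assume (M1)-(M3) and (P1)-(P3). For every $\eta>0$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}P_0^n\Big(\int_{\mathcal G_{n,R}^c}\big(1+\sqrt n\,e(G)\big)e^{L_n(G)}\,\Pi(dG)>\eta c_n\Big)=0.$$

*Proof.* Apply theorem 3.2 below, and put $t_n=n-K\sqrt n$. On an event of probability as close to one as desired, the integrand is at most $2e^Kb_n(G)$, where
$$b_n(G)=\exp\big(-t_nG\psi-\tfrac12\sqrt n\,e(G)\big).$$
It suffices to prove, for fixed $K$, that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1{c_n}\int_{\mathcal G_{n,R}^c}b_n\,d\Pi=0.\tag{3.1}$$
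By (P2) and $D\psi\le|D|$,
$$\frac{Z(n)}{Z(t_n)}=\int e^{-K\sqrt n\,D\psi}\,\Lambda_{t_n}(dD)\to1.\tag{3.2}$$
Consequently,
$$\int_{\sqrt n|D|>\eta_n}e^{-t_nD\psi}\,d\Lambda\le Z(t_n)-Z(n)\Lambda_n(\sqrt n|D|\le\eta_n)=o(Z(n)).\tag{3.3}$$
Choose $\epsilon$ as in (P3), for $\delta=\frac12\min_jw_j^*$ and some $b>q/2+q'$. We distinguish two kinds of measures $G$.

*Some $B_j$ contains no atom of weight at least $\epsilon$.* The integral of $b_n$ over $\{e(G)>n^{-1/4}\}$ is at most $\exp(-\frac12n^{1/4})Z(t_n)$ times the total mass of $\Pi^{t_n}$. This is $o(c_n)$ by (P3) and (3.2).

If $e(G)\le n^{-1/4}$, then $G(B_j)\ge w_j^*-n^{-1/4}$, and Markov's inequality gives $G(N_{t_n}^c)\le t_n^{1/5}n^{-1/4}\to0$. For large $n$ it follows that $G^\epsilon(N_{t_n})\ge\delta$. By (P3), these measures contribute $O(n^{-b}Z(t_n))=o(c_n)$.

*Every $B_j$ contains an atom of weight at least $\epsilon$.* If $G\notin\mathcal G_{n,R}$, then at least one $k$-tuple of atoms has $w_j\ge\epsilon$ and $u_j\in B_j$ for all $j$, and has coordinates outside $E_{n,R}$. The function $a(w)\prod_jH'(u_j)$ is bounded on this range. By (P1), the contribution is at most
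$$Cn^{-q/2-q'}\int_{E_{n,R}^c}1\{w_j\ge\epsilon,\ u_j\in B_j\text{ for all }j\}\,b_n(G_{h,y,D})\,dh\,dy\,\Lambda(dD).\tag{3.4}$$
On this domain, (5.1) gives $t_nG\psi\ge t_nD\psi+c|y|_1$. By the definition of $T$,
$$\sqrt n\,e(G)\ge\sum_{j<k}\big|h_j+\sqrt nD(B_j)\big|+\sum_{(j,l)\text{ free}}\Big|w_jh_{jl}+\sqrt n\int_{B_j}(u_l-u_{jl}^*)\,dD(u)\Big|.\tag{3.5}$$

Fix $D$. Integrate first over $y$ and the $h_{jl}$, using $w_j\ge\epsilon$, and then over the $h_j$. The shifts in (3.5) do not affect integrals over the whole line, so the result is at most $Ce^{-t_nD\psi}$, with $C$ independent of $D$. By (3.3), the part of (3.4) with $\sqrt n|D|>\eta_n$ is $o(c_n)$.

On the remaining part $|h|+|y|>R$, and the right side of (3.5) is at least $\epsilon|h|_1-C$. This part is bounded by
$$Cn^{-q/2-q'}Z(t_n)\int_{|h|+|y|>R}e^{-c(|h|+|y|)}\,dh\,dy.$$
In view of (3.2), this proves (3.1). $\square$

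### 3.2. A global bound on the likelihood

The following bound holds simultaneously for all mixing distributions and does not involve the prior.

**Theorem 3.2.** *Assume (M1)-(M3). For every $\eta>0$ there is a $K$ such that, for large $n$ and with probability at least $1-\eta$,*
$$L_n(G)\le K-(n-K\sqrt n)\,G\psi-\sqrt n\,e(G)\qquad\text{for all }G.$$

*Proof.* By (M2), the linear map $g\mapsto P_0(g\,Jr)=J\chi_g$ on the bounded functions is onto. Choose $g_i$ such that $J\chi_{g_i}$ is the $i$-th unit vector. Since $P_0g(r_G-1)=(G-G^*)\chi_g$, lemma 5.1 and (M3) give
$$\big|P_0g_i(r_G-1)-T_i(G)\big|\le C\,G(\rho^2+\psi),\qquad P_0g_0(r_G-1)\ge G\rho^2-C\,G\psi.$$
Let $\mathcal F$ be the finite set of functions $C_0g_0+\sum_i\pm g_i$. For sufficiently large $C_0$ there is a $C_1$ such that
$$\max_{g\in\mathcal F}P_0g(r_G-1)\ge e(G)-C_1G\psi\qquad\text{for all }G.$$

By lemmas 5.1 and 5.2 there is an $M$ such that, with probability at least $1-\eta$,
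$$|\mathbb G_ng(r_G-1)|\le Me(G)\qquad\text{for all }G\text{ and all }g\in\mathcal F\cup\{1\}.$$
On this event and for $\sqrt n\ge2M$, every $G$ has a $g\in\mathcal F$ with
$$\mathbb P_ng(r_G-1)\ge\tfrac12e(G)-C_1G\psi.\tag{3.6}$$

For $z\ge0$ and $|s|\le\frac12$, the inequality $\log((1-s)z)\le(1-s)z-1$ implies
$$\log z\le(1-s)(z-1)-s-\log(1-s)\le(1-s)(z-1)+s^2.$$
Apply this with $z=r_G(X_i)$ and $s=\lambda g(X_i)/\sqrt n$, where $\lambda=2(M+1)$ and $g$ satisfies (3.6). Summation over $i$ gives
$$L_n(G)\le-nG\psi+M\sqrt n\,e(G)-\lambda\sqrt n\big(\tfrac12e(G)-C_1G\psi\big)+\lambda^2\max_{g\in\mathcal F}\|g\|_\infty^2.$$
This is of the required form. $\square$

## 4. Priors and kernels

### 4.1. The standard priors

We consider three families, each with base distribution $H$.

The *Pitman-Yor process* $PY(\sigma,\theta)$, with $0\le\sigma<1$ and $\theta>-\sigma$, has stick-breaking weights with independent $\mathrm{Beta}(1-\sigma,\theta+i\sigma)$ fractions. These weights are in size-biased order [22]. The case $\sigma=0$ is the Dirichlet process.

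A *mixture of finite mixtures* [19] has $m$ atoms with probability $\pi_m>0$, $m\ge1$, and weights that are $\mathrm{Dirichlet}(\theta,\dots,\theta)$ given $m$.

For $0<\sigma<1$, let $S_\tau$ be the law of the stable random measure $\Gamma$ with $Ee^{-\Gamma\xi}=\exp(-\tau H\xi^\sigma)$. Its jumps and locations form a Poisson process with intensity proportional to $\tau s^{-1-\sigma}\,ds\,H(du)$. The *normalized generalized gamma process* [17] is the law of $\Gamma/|\Gamma|$ under $e^{\beta^\sigma-\beta|\Gamma|}S_1(d\Gamma)$, for $\beta>0$.

**Theorem 4.1.** *Assume (M1) and (M2). Conditions (P1)-(P3) hold in each of the following cases.*

(i) *The prior is Dirichlet or Pitman-Yor, and $H\log(1/\psi)<\infty$. The law of $nD$ under $\Lambda_n$ then converges in total variation. For the Dirichlet process the limit is the law of $\Gamma(du)/\psi(u)$, where $\Gamma$ is a gamma process with shape measure $\theta H$.*

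(ii) *The prior is a mixture of finite mixtures, and $\psi>0$ $H$-almost everywhere. In this case $\Lambda_n(D=0)\to1$.*

(iii) *The prior is a normalized generalized gamma process, and $\psi\ge c\rho^2$.*

*Proof.* If $1/Z(t)$ grows at most polynomially, then (P3) follows from $\Pi^t\le\Pi/Z(t)$ and lemma 5.3. This will apply in the first two cases.

(i) Put $\theta'=\theta+k\sigma>0$ and $s_j=1-w_1-\dots-w_j$. A change of variables in the stick-breaking construction shows that the first $k$ weights have density proportional to
$$s_k^{\theta'-1}\prod_{j\le k}w_j^{-\sigma}\prod_{j<k}s_j^{-1}.$$
Size-biased sampling selects a given ordered $k$-tuple of atoms with probability $\prod_{j\le k}w_j/\prod_{j<k}s_j$. Dividing by this probability gives (P1), with $a(w)\propto\prod_jw_j^{-1-\sigma}$. Here $\Lambda$ is the law of $sG'$, for independent $s\sim\mathrm{Beta}(\theta',1)$ and $G'\sim PY(\sigma,\theta')$.

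Under $\Lambda_t$, the pair $(v,G')=(ts,G')$ has law proportional to
$$1\{v<t\}\,v^{\theta'-1}e^{-vG'\psi}\,dv\,PY(\sigma,\theta')(dG').\tag{4.1}$$
The Markov-Krein identity [9, 23] states that, for $\xi$ bounded above and bounded away from zero,
$$E(G'\xi)^{-\theta'}=(H\xi^\sigma)^{-\theta'/\sigma}.$$
For $\sigma=0$ the right side is read as $\exp(-\theta'H\log\xi)$. By monotone convergence the identity extends to $\xi=\psi$, where it is finite. Thus (4.1) increases to a finite measure as $t\to\infty$. This proves convergence in total variation, hence (P2), and also $Z(t)\sim ct^{-\theta'}$.

For $\sigma=0$, the limit law of $vG'$ is that of the gamma process tilted by $e^{\Gamma(1-\psi)}$. Its jump intensity is $\theta s^{-1}e^{-s\psi(u)}\,ds\,H(du)$, as asserted.

(ii) Given $m\ge k$, let $\mathcal L_m$ be the law of the remainder $D$ after removal of the first $k$ atoms. Given $D$, the vector $w/(1-|D|)$ is $\mathrm{Dirichlet}(\theta,\dots,\theta)$. By exchangeability, (P1) holds with
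$$a(w)\propto\Big(\sum_jw_j\Big)^{1-k\theta-k}\prod_jw_j^{\theta-1},\qquad\Lambda(dD)=\sum_{m\ge k}\pi_m\frac{m!}{(m-k)!}(1-|D|)^k\,\mathcal L_m(dD).$$
This measure is finite, since for $m>k$ the variable $1-|D|\sim\mathrm{Beta}(k\theta,(m-k)\theta)$ has $k$-th moment $O(m^{-k})$. It has an atom at $D=0$, and $D\psi>0$ almost everywhere off that atom. Hence $Z(t)\to\Lambda(D=0)>0$ and $\Lambda_t(D=0)\to1$.

(iii) Mecke's formula [16, theorem 4.4] expresses an expected sum over $k$ distinct points of a Poisson process as an integral against the $k$-fold intensity, with an independent copy $\Gamma'$ of the process as remainder. Change variables from the $k$ jumps to the total mass $v$ and $w_1,\dots,w_{k-1}$. The Jacobian is $v^{k-1}$, and $D=\Gamma'/v$ has law $S_\tau$ with $\tau=v^{-\sigma}$. This gives (P1), with $a(w)\propto\prod_jw_j^{-1-\sigma}$ and
$$\Lambda(dD)=1\{|D|<1\}\int_0^\infty\tau^{k-1}e^{-\beta\tau^{-1/\sigma}}S_\tau(dD)\,d\tau.$$
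This is finite because $S_\tau(|D|<1)\le e^{1-\tau}$.

Put $\kappa=H\psi^\sigma$ and $\omega_t(\tau)=\exp(-\beta\tau^{-1/\sigma}-\kappa\tau t^\sigma)$. We have $e^{-tD\psi}S_\tau(dD)=e^{-\kappa\tau t^\sigma}S_{\tau,t}(dD)$, where $S_{\tau,t}$ is obtained by multiplying the jump intensity by $e^{-ts\psi(u)}$. So $\Lambda_t$ is a mixture of the $S_{\tau,t}$, with mixing density proportional to $\tau^{k-1}\omega_t(\tau)$, conditioned on $|D|<1$.

Let $m_t=t^{\sigma/(1+\sigma)}$ and write $\tau t^\sigma=m_tz$. Then $\omega_t=\exp(-m_t(\beta z^{-1/\sigma}+\kappa z))$, so $z$ is bounded in probability under the mixing law. Choose $\zeta$ such that
$$\sigma<\frac{2\sigma}{1+\sigma}<\zeta<\min\big(1,\sigma+\tfrac12\big).$$
For $x,s>0$ we have $(x+s)^\sigma-x^\sigma\le\min(s^\sigma,sx^{\sigma-1})\le s^\zeta x^{\sigma-\zeta}$. Therefore
$$-\log\int e^{-\sqrt t|D|}\,dS_{\tau,t}=\tau H\big[(t\psi+\sqrt t)^\sigma-(t\psi)^\sigma\big]\le z\,m_t\,t^{-\zeta/2}\,H\psi^{\sigma-\zeta}.$$
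The last integral is finite because $\psi\ge c\rho^2$ and $2(\zeta-\sigma)<1$, and $m_tt^{-\zeta/2}\to0$. So $\sqrt t|D|\to0$ in probability under the mixture, and the conditioning event has probability tending to one. This proves (P2), and also
$$Z(t)\sim\int_0^\infty\tau^{k-1}\omega_t(\tau)\,d\tau\ge e^{-Cm_t}.\tag{4.2}$$

For (P3), note that $\int1\{1-1/t\le\tau^{1/\sigma}|\Gamma|\le1\}\,d\tau/\tau\ge\sigma/t$ for every $\Gamma\ne0$. Insert this in the definition of the prior and rescale $\Gamma$ by $\tau^{1/\sigma}$. Since $G=\Gamma/|\Gamma|\ge\Gamma$ when $|\Gamma|\le1$, we obtain for $t\ge2$ and every measurable set $B$,
$$Z(t)\Pi^t(B)\le Ct\int_0^\infty e^{\beta\tau^{-1/\sigma}/t}\,\omega_t(\tau)\,S_{\tau,t}\big(G\in B,\ \tfrac12\le|\Gamma|\le1\big)\,\frac{d\tau}\tau.$$
The ranges $\tau<t^{-\sigma}$ and $\tau>1$ contribute $O(e^{-ct^\sigma})$. By (4.2), this is $O(t^{-b}Z(t))$ for every $b$. On the remaining range, $e^{\beta\tau^{-1/\sigma}/t}/\tau\le e^\beta t^{k\sigma}\tau^{k-1}$. Hence
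$$\Pi^t(B)\le Ct^{1+k\sigma}\sup_{\tau\le1}S_{\tau,t}\big(G\in B,\ \tfrac12\le|\Gamma|\le1\big)+O(t^{-b}).$$
In particular the total mass grows at most polynomially. For $B=\{G^\epsilon(N_t)\ge\delta\}$, the event on the right implies $\Gamma^\epsilon(N_t)\ge\delta/2$. Lemma 5.3 completes the proof. $\square$

Theorem 2.1 and part (i) give (1.1). In case (ii), the posterior of the number of components concentrates at $k$. This complements the result of Cai, Campbell and Broderick (2021) [6], who show that it diverges when $P_0$ is in the Kullback-Leibler support of the prior without being a finite mixture.

### 4.2. Exponential-family kernels

Let $f_u(x)=\exp(u^Tx-b(u))$ be densities relative to a measure $\mu$ on $\mathbb R^d$. Unless stated otherwise, $U$ is a compact rectangle in the interior of the natural parameter space. Fix $\lambda_0>2\operatorname{diam}(U)$, and suppose that
$$P_0e^{\lambda_0|X|}<\infty.\tag{4.3}$$
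For fixed $u_0\in U$ we have $|\log(p_G/f_{u_0})|\le C+\operatorname{diam}(U)|x|$. The map $G\mapsto P_0\log(p_G/f_{u_0})$ is therefore weakly continuous on a compact set, and a projection exists. The derivatives of $r_u$ up to order $d+2$ are bounded by $C(1+|x|)^{d+2}e^{\operatorname{diam}(U)|x|}$, so (M1) holds.

In dimension one, the remaining conditions of theorem 2.1 follow from misspecification itself.

**Theorem 4.2.** *Let $d=1$ and let $P_0$ have infinite support. Suppose that either*

(a) *$U$ is compact, (4.3) holds, and $P_0$ is not a mixture of the $f_u$, $u\in U$; or*

(b) *the kernel is $N(u,1)$, $U=\mathbb R$, and $P_0e^{\beta X^2}<\infty$ for some $\beta>1$.*

*Then (M1)-(M3) hold and $H\log(1/\psi)<\infty$. Hence theorem 2.1 applies to Dirichlet, Pitman-Yor and mixture-of-finite-mixtures priors. Theorem 2.2 applies as well, except in case (a) when an endpoint of $U$ is an atom of $G^*$ at which $\psi'=0$.*

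*Proof.* In case (a), put $d\nu=dP_0/p^*$. Then
$$\psi(u)=1-e^{-b(u)}\int e^{ux}\,d\nu(x)$$
is analytic on a neighbourhood of $U$. If it vanished identically, then $\nu$ and $\mu$ would have the same Laplace transform on an interval. This would give $\nu=\mu$ and $dP_0=p^*d\mu$, which is excluded.

In case (b), use Lebesgue densities for the moment. The criterion $P_0\log p_G$ is upper semicontinuous on the vaguely compact set of subprobability measures, and it is finite at $\delta_0$. It has a maximizer, which must have mass one because normalization would otherwise increase the criterion. Since $p^*(x)\ge ce^{-(|x|+C)^2/2}$, we have $P_0(1/p^*)^2<\infty$. The Sobolev norm of $u\mapsto f_u(x)$ does not depend on $x$, so (M1) follows. The function $1-\psi$ is a Gaussian convolution of a finite measure. It is thus analytic and tends to zero at infinity.

In both cases $\psi$ has finitely many zeros in $U$, each of finite order. So $G^*$ has finite support and $H\log(1/\psi)<\infty$.

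We now write both kernels in exponential form. A nontrivial linear combination of the functions $e^{u_j^*x}$ and $xe^{u_j^*x}$ has finitely many real zeros. As $P_0$ has infinite support, this gives (M2).

For (M3), choose $2k+1$ disjoint compact intervals of positive $P_0$-probability. There is a nonzero $g_0$, constant on each of these intervals and zero elsewhere, for which
$$F(u)=\int g_0(x)e^{ux}\,d\nu(x)$$
satisfies the $2k$ linear equations $F(u_j^*)=F'(u_j^*)=0$. By lemma 5.4, $F$ has at most $2k$ real zeros, counted with multiplicity. The $u_j^*$ are therefore its only zeros, and they are exactly double. After a change of sign, $F\ge0$.

It follows that $\chi_{g_0}=e^{-b}F$ is nonnegative and bounded below by a positive multiple of $\rho^2$ on every compact subset of $U$. In case (b), $\psi\ge\frac12$ outside a compact set. Rescaling $g_0$ gives (M3). $\square$

**Example 4.1.** Example 2.1 of [15] fits the model $N(u,1)$ to data with the wrong variance. The coverage of the credible interval for the mean tends to zero as the true variance increases.

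Fit instead a Dirichlet mixture of the same densities over $U=[-M,M]$. Let $P_0$ be any distribution with infinite support that is concentrated on $(-M,M)$. Since $\psi'(u)=P_0(u-X)r_u$, we have $\psi'(M)>0$ and $\psi'(-M)<0$. Because $\psi\ge0$, neither endpoint is a zero of $\psi$. So all atoms are interior, and
$$0=\sum_jw_j^*\psi'(u_j^*)=\int u\,dG^*(u)-P_0X.$$
The projection therefore has the true mean. By theorems 4.2 and 2.2, the equal-tailed credible interval for $\int u\,dG(u)$ has length of order $n^{-1/2}$ and covers the true mean with limiting probability at least $1-\alpha$.

In higher dimensions the zero set of $\psi$ may contain curves. The next theorem shows that this is topologically exceptional.

**Theorem 4.3.** *Let $d\ge1$, and let $\mu$ be absolutely continuous with respect to Lebesgue measure. Equip the set of $P_0\ll\mu$ satisfying (4.3) with the metric $\int e^{\lambda_0|x|}\,d|P-Q|$. The distributions that satisfy (M1)-(M4) and $\psi\ge c\rho^2$ for some $c>0$ form an open dense subset. On this subset, theorems 2.1 and 2.2 apply to all the priors of section 4.1.*

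*Proof.* Let $\mathcal L$ be a continuous linear functional on $C^2(U)$ such that $\mathcal L(f_\cdot(x))=0$ for $P_0$-almost all $x$. This expression is real-analytic in $x$ and vanishes on a set of positive Lebesgue measure, hence everywhere. Differentiation at $x=0$ shows that $\mathcal L$ annihilates $e^{-b}$ times any polynomial. These functions are dense, so $\mathcal L=0$.

This has three consequences. The linear independence in (M2) is automatic. The projection $G^*$ is unique, since $p^*$ is $P_0$-almost surely unique by strict concavity. And by the Hahn-Banach theorem the functions $\chi_g$, $g$ bounded, are dense in $C^2(U)$.

*Density.* It suffices to approximate a compactly supported $P_0$. Choose $G'$ with finitely many atoms $v_j$, all in the support of $G^*$, such that $r_{G'}$ is uniformly close to one on the support of $P_0$. Let $\rho'(u)=1\wedge\min_j|u-v_j|$, and define
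$$\xi(u)=\prod_j\Big(|u-v_j|^2+\sum_{l:\ v_{jl}\text{ an endpoint}}|u_l-v_{jl}|\Big).$$
On $U$ this is a polynomial. It vanishes at the $v_j$, satisfies $\xi\ge c\rho'^2$, and has a positive inward derivative in each endpoint coordinate of each $v_j$.

A dense subspace approximates any element while matching finitely many continuous linear functionals exactly. So there is a $\chi_g$, arbitrarily close to $\xi$ in $C^2(U)$, with the same values and gradients at the $v_j$. By Taylor's theorem we may assume that $\chi_g\ge\frac12c\rho'^2$. For small $\epsilon>0$, put
$$dP'=r_{G'}(1-\epsilon g)\,dP_0.$$
This is a probability measure, because its total mass is $G'(1-\psi-\epsilon\chi_g)=1$. It is close to $P_0$, and
$$1-P'(f_u/p_{G'})=\psi(u)+\epsilon\chi_g(u)\ge\tfrac12\epsilon c\,\rho'(u)^2.$$
Hence $G'$ is the projection of $P'$. Inward derivatives of $\psi$ at its zeros are nonnegative, so all endpoint coordinates are pinned for $P'$. Thus $P'$ has the required properties.

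*Openness.* Let $P_0$ have these properties and let $P_m\to P_0$, with projections $G_m$ and mass defects $\psi_m$. The criteria converge uniformly in $G$, so $G_m\to G^*$ weakly. By dominated convergence, $\psi_m\to\psi$ in $C^2(U)$.

Since $\psi\ge c\rho^2$, we can shrink the $B_j$ so that the Hessian of $\psi$ in the free coordinates is uniformly positive definite on $B_j$. By (M4) we can also arrange that the free coordinates stay away from the endpoints. For large $m$, the function $\psi_m$ is bounded away from zero outside $\bigcup_jB_j$. It has a zero in each $B_j$, since $G_m(B_j)>0$.

The inward derivatives of $\psi_m$ in the pinned coordinates are bounded below by a positive constant on $B_j$. Every zero in $B_j$ therefore lies on the face where these coordinates are at their endpoints. On that face $\psi_m$ is strongly convex. So there is exactly one zero in $B_j$, it has the same pinned coordinates, and $\psi_m$ grows at least quadratically away from it. Thus $P_m$ has the required properties. $\square$

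## 5. Appendix: Technical lemmas

We write $\|\xi\|_{C^2}$ for the supremum over $U$ of the norms of $\xi$ and its first two derivatives. The first lemma linearizes integrals around $G^*$.

**Lemma 5.1.** *Assume (M1) and (M2). For $u\in B_j$,*
$$\psi(u)\ge c\sum_{l:\ (j,l)\text{ pinned}}|u_l-u_{jl}^*|.\tag{5.1}$$
*For every probability measure $G$ and every twice continuously differentiable $\xi$, real or Banach-valued,*
$$\|(G-G^*)\xi-T(G)^TJ\xi\|\le C\|\xi\|_{C^2}\,G(\rho^2+\psi),\qquad\|(G-G^*)\xi\|\le C\|\xi\|_{C^2}\,e(G).$$

*Proof.* Move the pinned coordinates of $u$ to their endpoints. By the choice of $B_j$, this decreases $\psi$ by at least the right side of (5.1). The resulting value is nonnegative, which proves (5.1).

On $B_j$, expand $\xi$ to first order around $u_j^*$. After integration against $G$ and subtraction of $G^*\xi$, the constant and free linear terms give $T(G)^TJ\xi$. The pinned linear terms are bounded by $C\|\xi\|_{C^2}\psi$, by (5.1), and the Taylor remainder by $C\|\xi\|_{C^2}\rho^2$. Outside the $B_j$ the function $\rho$ is bounded away from zero, so $\xi$ itself satisfies the last bound there. This gives the first inequality, and the second follows from it. $\square$

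The second lemma supplies the only uniform stochastic bound that we use.

**Lemma 5.2.** *Under (M1), the function $\bar r(x)=\|r_\cdot(x)\|_{C^2}$ belongs to $L_2(P_0)$. For bounded $g$, the function $\chi_g$ has two bounded continuous derivatives, which may be computed under the integral, and $\|\mathbb G_n(gr_\cdot)\|_{C^2}=O_{P_0}(1)$.*

*Proof.* Let $\mathcal H$ be the $L_2$-Sobolev space of order $d+2$ on $U$. Since $d+2>2+d/2$, Sobolev's embedding gives $\|\xi\|_{C^2}\le C\|\xi\|_{\mathcal H}$. By (M1), $g(X)r_\cdot(X)$ is a square-integrable random element of the Hilbert space $\mathcal H$, with mean $\chi_g$. Independence gives $E\|\mathbb G_n(gr_\cdot)\|_{\mathcal H}^2\le\|g\|_\infty^2P_0\|r_\cdot\|_{\mathcal H}^2$. $\square$

The third lemma shows that small atoms are unlikely to accumulate mass near the support of $G^*$.

**Lemma 5.3.** *For fixed $\delta,\epsilon>0$, both $\Pi(G^\epsilon(N_t)\ge\delta)$ and $\sup_{\tau\le1}S_{\tau,t}(\Gamma^\epsilon(N_t)\ge\delta)$ are $O(t^{-\delta/(10\epsilon)})$.*

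*Proof.* Define $\lambda$ by $e^{\lambda\epsilon}=t^{1/10}$. Then $H(N_t)e^{\lambda\epsilon}=O(1)$, and by convexity $e^{\lambda s}-1\le(s/\epsilon)e^{\lambda\epsilon}$ for $0\le s\le\epsilon$. Under $\Pi$, conditionally on the weights,
$$\log Ee^{\lambda G^\epsilon(N_t)}\le H(N_t)\sum_{i:W_i<\epsilon}(e^{\lambda W_i}-1)\le H(N_t)e^{\lambda\epsilon}/\epsilon=O(1).$$
Under $S_{\tau,t}$ with $\tau\le1$, the exponential formula for Poisson processes gives
$$\log Ee^{\lambda\Gamma^\epsilon(N_t)}\le CH(N_t)\int_0^\epsilon(e^{\lambda s}-1)s^{-1-\sigma}\,ds=O(1).$$
By Markov's inequality, both probabilities are $O(e^{-\lambda\delta})$. $\square$

The last lemma is a classical form of Descartes' rule of signs.

**Lemma 5.4.** *Let a nonzero finite signed measure be concentrated on $m+1$ disjoint compact intervals and have constant sign on each. Then its Laplace transform $F$ has at most $m$ real zeros, counted with multiplicity.*

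*Proof.* We show by induction that the number of zeros is at most the number of sign changes of the measure. With no sign change, $F$ has no zeros. Otherwise choose $x_0$ in a gap at which the sign changes. The function $e^{ux_0}(e^{-ux_0}F(u))'$ is the transform of the measure multiplied by $x-x_0$, which has one sign change fewer. By Rolle's theorem, $F$ has at most one zero more than this function. $\square$
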